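\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathcal{I}_2}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Szeg\H{o} Asymptotics for Gaussian Channels with Real Kohn--Nirenberg Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Jung's water-filling formula for time-continuous Gaussian channels. As in his theorem, the correlation operator has a real, time-periodic Kohn--Nirenberg symbol, and its impulse response has a majorant in $L_1\cap L_2$. We show that these hypotheses force the correlation operator to be a convolution. The Szeg\H{o} formula then follows, with an error bound, from Parseval's identity and the Cauchy--Schwarz inequality. No smoothness of the symbol is used, and a separate argument removes periodicity. An example shows that the formula can fail if the Weyl symbol is used instead.
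\end{abstract}

\section{Introduction}
The standard route to the capacity of a time-continuous linear channel in white Gaussian noise is due to Holsinger \cite{Holsinger} and Gallager \cite{Gallager}. One confines the input to an interval of length $\alpha$, diagonalizes the restricted channel, and distributes the energy $\alpha S$ over its eigenmodes by water-filling. If $I_\alpha(S)$ is the resulting rate per unit time, the quantity to be computed is
\begin{equation}
  I(S):=\lim_{\alpha\to\infty}I_\alpha(S).
  \label{eq:limit}
\end{equation}
For a time-invariant channel, the theorem of Kac, Murdock and Szeg\H{o} \cite{KMS} turns this limit into water-filling over frequency.

When the channel $H$ varies in time, its correlation operator $L=H^*H$ has a symbol $\sigma(x,\omega)$, and one would like to water-fill over time and frequency together. Jung \cite{Jung11} obtained such a formula for real symbols that are periodic in $x$ and sufficiently smooth. His argument has four stages. The time restriction is removed by an inequality of Laptev and Safarov \cite{LS}. Functions of $L$ are compared with functions of $\sigma$ through the Calder\'on--Vaillancourt theorem and Duhamel's principle. The water-filling functions are smoothed at a scale that depends on $\alpha$. Finally, the error in the product rule for symbols is estimated in trace norm. The extended version \cite{Jung18} keeps this plan and treats the last stage with paracommutators and Besov spaces. We know of no other proof.

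Related formulas hold in other settings. Hammerich \cite{Hammerich} proves water-filling for Weyl symbols that are dilated in the time--frequency plane, whereas in \eqref{eq:limit} the channel is fixed. Shlezinger and Dabora \cite{SD} treat periodic discrete-time channels by passing to time-invariant vector channels.

Our proof needs none of the four stages. It consists of two short computations, both of which have precedents. The first compares the symmetry of a self-adjoint kernel with the symmetry imposed by a real symbol. Operators with both properties are known as Kirkwood--Dirac real observables. De Bi\`evre, Langrenez and Radchenko \cite{DLR} characterize them on finite abelian groups, and \eqref{eq:shift} below is a counterpart of their condition on the line; see Spriet \cite{Spriet} for locally compact groups. The second computation pairs eigenvalues with symbol values through doubly stochastic weights, a device familiar from Hoffman and Wielandt \cite{HW} and Berezin \cite{Berezin}. Its error is measured by the same Hilbert--Schmidt norm as in \cite{LS,Jung11}.

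\subsection{Main Results}
Let $\Omega$ be an interval of length one, let $P$ be the restriction to $\alpha\Omega$, and write $e(t)=\exp(2\pi it)$. We make the two standing assumptions of \cite{Jung11,Jung18}.
\begin{itemize}
\item[(A1)] $L=H^*H$ has a measurable kernel $k$, and its impulse response $h(x,z):=k(x,x-z)$ satisfies $|h(x,z)|\le w(z)$ for some $w\in L_1\cap L_2$.
\item[(A2)] The Kohn--Nirenberg symbol of $L$ is real-valued. It is given by\footnote{This is the standard definition, and the one used in the kernel formulas of \cite{Jung11}. The defining display there has a misprint in the exponent. Our $w$ is the $\sqrt\psi$ of \cite{Jung11}.}
\[
  \sigma(x,\omega)=\int h(x,z)e(-\omega z)\,dz .
\]
\end{itemize}
Put $r(t)=\log t$ and $p(t)=1-1/t$ for $t\ge1$, and $r(t)=p(t)=0$ for $t<1$. Define
\[
  \varepsilon_\alpha:=\Big(\int\min\{|z|/\alpha,1\}\,w(z)^2\,dz\Big)^{1/2}.
\]
By dominated convergence, $\varepsilon_\alpha\to0$ as $\alpha\to\infty$.

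\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\sigma$ be $1$-periodic in $x$.

(a) Let $f:\R\to\R$ be $K$-Lipschitz and vanish on $(-\infty,\eta]$, where $\eta>0$. Then for every $\alpha>0$,
\begin{equation}
  \Big|\frac{\tr f(PLP)}{\alpha}-\iint_{\Omega\times\R}\!f(\sigma)\Big|
  \le\frac{\sqrt2\,K}{\eta}\norm{w}_{L_2}\,\varepsilon_\alpha .
  \label{eq:szego}
\end{equation}

(b) If $L\neq0$ and $S>0$, the limit \eqref{eq:limit} exists and
\begin{equation}
  I(S)=\iint_{\Omega\times\R}r(B\sigma(x,\omega))\,dx\,d\omega ,
  \label{eq:capacity}
\end{equation}
where $B>0$ is the unique solution of
\begin{equation}
  S=B\iint_{\Omega\times\R}p(B\sigma(x,\omega))\,dx\,d\omega .
  \label{eq:power}
\end{equation}
\end{theorem}

This contains the periodic theorem of \cite{Jung11}, without its smoothness and finite-delay conditions. The proof also shows that the theorem is narrower than it appears: its hypotheses imply that $\sigma$ does not depend on $x$. The channel $H$ may vary in time, but $H^*H$ cannot.

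For symbols not assumed periodic, \cite{Jung11} compares $\alpha^{-1}\tr f(PLP)$ with $\alpha^{-1}\iint_{\alpha\Omega\times\R}f(\sigma)$ under an additional trace-norm condition. That condition is unnecessary.

\begin{theorem}\label{thm:general}
(A1) and (A2) alone imply that $L$ is a convolution. Hence Theorem~\ref{thm:main} holds without assuming periodicity, and $\iint_{\Omega\times\R}$ may be replaced in it by $\alpha^{-1}\iint_{\alpha\Omega\times\R}$.
\end{theorem}

A parenthetical remark in \cite{Jung11} suggests that (A2) could be avoided by passing to the Weyl symbol. Proposition~\ref{prop:weyl} shows that \eqref{eq:capacity} is then false in general, even for smooth periodic channels of finite delay.

Section~\ref{sec:model} fixes the model. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:real}--\ref{sec:level}. Theorem~\ref{thm:general} and the counterexample follow in Sections~\ref{sec:general} and~\ref{sec:weyl}; neither is needed for Theorem~\ref{thm:main}.

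\section{System Model and Problem Statement}
\label{sec:model}
We write $\langle u,v\rangle=\int\bar uv$ and $\hat u(\omega)=\int u(x)e(-\omega x)\,dx$. The Schatten classes are $\mathcal I_q$, so that the $\HS$ norm of an operator is the $L_2$ norm of its kernel. Functions on an interval are extended by zero.

\subsection{System Model}
A signal supported in $\alpha\Omega$, with energy budget $\alpha S$, passes through $H$ and is observed in white Gaussian noise of unit level. By (A1), $L$ is bounded and
\[
  \norm{LP}_{\HS}^2=\int_{\alpha\Omega}\int_\R|k(x,y)|^2\,dx\,dy\le\alpha\norm{w}_{L_2}^2 .
\]
So $L_2(\alpha\Omega)$ has an orthonormal basis $\{u_j\}$ of eigenfunctions of $PLP$. The eigenvalues $\lambda_j\ge0$, which may include zero, satisfy
\begin{equation}
  \sum_j\lambda_j^2\le\alpha\norm{w}_{L_2}^2 .
  \label{eq:hs}
\end{equation}
This basis splits the channel into parallel Gaussian channels with power gains $\lambda_j$. At water level $b>0$, the rate and the energy per unit time are \cite{Gallager}
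\begin{equation}
  R_\alpha(b)=\frac1\alpha\sum_jr(b\lambda_j),\quad
  E_\alpha(b)=\frac b\alpha\sum_jp(b\lambda_j).
  \label{eq:finite}
\end{equation}
Both are continuous and nondecreasing in $b$. If $PLP\ne0$, then $I_\alpha(S)=R_\alpha(B_\alpha)$, where $B_\alpha$ solves $E_\alpha(B_\alpha)=S$.

In \cite{Jung11}, finite delay serves to separate consecutive blocks by guard intervals, so that $I(S)$ can be read as a coding capacity. That reading is independent of how the limit is evaluated.

\subsection{Problem Statement}
The sums in \eqref{eq:finite} have the form $\alpha^{-1}\tr f(PLP)=\alpha^{-1}\sum_jf(\lambda_j)$, with $f(t)=r(bt)$ or $f(t)=b\,p(bt)$. These functions vanish for $t\le1/b$ and have Lipschitz constants $b$ and $b^2$, so both are admissible in Theorem~\ref{thm:main}(a). We therefore have to prove \eqref{eq:szego} and then control the level $B_\alpha$.

\section{Asymptotic Trace Formulas}
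We first determine the operators that the hypotheses allow, and then compare their eigenvalues with the symbol.

\subsection{Real Periodic Symbols}
\label{sec:real}
\begin{lemma}\label{lem:real}
Under (A1) and (A2),
\begin{equation}
  h(x,z)=h(x-z,z)\quad\text{for almost all }(x,z).
  \label{eq:shift}
\end{equation}
If $\sigma$ is also $1$-periodic in $x$, then $h(x,z)=g(z)$ almost everywhere, for some $g$ with $|g|\le w$.
\end{lemma}
\begin{proof}
Self-adjointness gives $k(x,y)=\overline{k(y,x)}$. Since $h(x,\cdot)$ has a real Fourier transform, $\overline{h(x,-z)}=h(x,z)$. Both identities hold almost everywhere in the plane. Applying them in turn,
\[
  h(x,z)=\overline{h(x-z,-z)}=h(x-z,z).
\]
If $\sigma$ is $1$-periodic in $x$, so is $h$. By \eqref{eq:shift}, its Fourier coefficients $h_m(z)=\int_0^1h(x,z)e(-mx)\,dx$ satisfy
\[
  h_m(z)=e(-mz)\,h_m(z)\quad\text{for almost all }z.
\]
For $m\ne0$ we have $e(-mz)\neq1$ at every irrational $z$, so $h_m=0$ almost everywhere. Take $g=h_0$.
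\end{proof}
Thus $Lu=g*u$, and $\sigma(x,\cdot)=\hat g$ for almost every $x$.

\subsection{Eigenvalues and Symbol Values}
\label{sec:weights}
Theorem~\ref{thm:main}(a) is now the following quantitative form of the theorem of \cite{KMS}, which we prove directly.

\begin{lemma}\label{lem:kms}
Assume (A1) with $h(x,z)=g(z)$, and let $f$ be as in Theorem~\ref{thm:main}(a). Then
\[
  \Big|\sum_jf(\lambda_j)-\alpha\int f(\hat g)\,d\omega\Big|
  \le\frac{\sqrt2\,K}{\eta}\,\alpha\norm{w}_{L_2}\,\varepsilon_\alpha .
\]
\end{lemma}
\begin{proof}
Plancherel's theorem for $u_j$, and Parseval's identity for the function $x\mapsto e(\omega x)$ in $L_2(\alpha\Omega)$, give
\begin{equation}
  \int|\hat u_j(\omega)|^2d\omega=1,\qquad\sum_j|\hat u_j(\omega)|^2=\alpha .
  \label{eq:marginals}
\end{equation}
Moreover,
\begin{equation}
  |f(s)-f(t)|\le\frac K\eta\,|s-t|\sqrt{s^2+t^2},
  \label{eq:lip}
\end{equation}
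because the left side vanishes unless $\max\{s,t\}>\eta$. In particular $|f(t)|\le Kt^2/\eta$, so all sums and integrals below converge absolutely. By \eqref{eq:marginals}, the difference to be estimated is
\[
  \Delta=\sum_j\int\big(f(\lambda_j)-f(\hat g)\big)\,|\hat u_j|^2\,d\omega .
\]
The eigenvalue equation says that $(L-\lambda_j)u_j=(1-P)Lu_j$. Take Fourier transforms on the left and sum the squared norms:
\begin{multline*}
  \sum_j\int(\lambda_j-\hat g)^2|\hat u_j|^2d\omega=\norm{(1-P)LP}_{\HS}^2\\
  =\int\min\{|z|,\alpha\}\,|g(z)|^2dz\le\alpha\varepsilon_\alpha^2 .
\end{multline*}
Here $\min\{|z|,\alpha\}$ is the measure of the set of $y\in\alpha\Omega$ with $y+z\notin\alpha\Omega$. Also, by \eqref{eq:marginals} and \eqref{eq:hs},
\[
  \sum_j\int(\lambda_j^2+\hat g^2)\,|\hat u_j|^2d\omega\le2\alpha\norm{w}_{L_2}^2 .
\]
Inserting \eqref{eq:lip} into $\Delta$ and applying the Cauchy--Schwarz inequality with these two bounds proves the lemma.
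\end{proof}

\subsection{The Water Level}
\label{sec:level}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:real} and~\ref{lem:kms} give (a). Hence, for every $b>0$,
\begin{align*}
  R_\alpha(b)&\to R(b):=\textstyle\int r(b\hat g)\,d\omega,\\
  E_\alpha(b)&\to E(b):=b\textstyle\int p(b\hat g)\,d\omega .
\end{align*}
The function $\hat g$ is continuous and vanishes at infinity. Its maximum is positive, since $L\ge0$ and $L\ne0$. So $R$ and $E$ are continuous, and $E$ vanishes up to $1/\max\hat g$ and then increases strictly to infinity. Thus \eqref{eq:power}, which reads $E(B)=S$, has a unique solution.

Let $0<b<B<b'$. For large $\alpha$ we have $E_\alpha(b)<S<E_\alpha(b')$. Hence $b<B_\alpha<b'$, and
\[
  R_\alpha(b)\le I_\alpha(S)\le R_\alpha(b').
\]
Letting $\alpha\to\infty$ and then $b,b'\to B$ gives $I(S)=R(B)$, which is \eqref{eq:capacity}.
\end{proof}

\subsection{Symbols Not Assumed Periodic}
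\label{sec:general}
By \eqref{eq:shift}, $h(\cdot,z)$ has period $|z|$. Lemma~\ref{lem:real} used a second period to make it constant. The positivity of $L$ can do the same.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For almost every $z$, the function $h(\cdot,z)$ has the Fourier series $\sum_ng_n(z)e(nx/z)$, where
\[
  g_n(z)=\int_0^1h(sz,z)e(-ns)\,ds,\qquad|g_n|\le w .
\]
We show that $g_n=0$ almost everywhere for $n\ne0$.

\emph{Averaging.} Fix $\delta>0$ and let $\varphi\ge0$ be the Fej\'er kernel with $\hat\varphi(\nu)=(1-\delta|\nu|)_+$. Let $T_su=u(\cdot-s)$. The weak integral $L'=\int\varphi(s)T_sLT_s^*\,ds$ is a positive operator. Its impulse response is the convolution of $h$ with $\varphi$ in $x$, namely
\[
  g_0(z)+\sum_{n\ne0}c_n(z)e(nx/z),\qquad c_n(z)=\hat\varphi(n/z)g_n(z).
\]
Note that $c_n(z)=0$ for $|z|\le\delta|n|$. Let $A$ be the Hilbert--Schmidt operator on $L_2(0,\delta)$ with kernel $g_0(x-y)$. Then $\langle T_su,L'T_su\rangle=\langle u,Au\rangle$ for all $s$ and all $u\in L_2(0,\delta)$. In particular $A\ge0$.

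\emph{Compactness.} Fix $a\in\R$ and define $X_t$ on $L_2(0,\delta)$ by $\langle u,X_tv\rangle=\langle T_tu,L'T_{t-a}v\rangle$. The Cauchy--Schwarz inequality for the positive form of $L'$ gives
\[
  |\langle u,X_tv\rangle|\le\norm{A^{1/2}u}_{L_2}\norm{A^{1/2}v}_{L_2}.
\]
So $X_t=A^{1/2}C_tA^{1/2}$ with $\norm{C_t}_{\op}\le1$. Approximate $A^{1/2}\in\mathcal I_4$ by operators $F$ of finite rank. By H\"older's inequality for Schatten norms, $FC_tF$ approximates $X_t$ in $\HS$, uniformly in $t$. For fixed $F$, the operators $FC_tF$ form a bounded set in a finite-dimensional space. Hence $\{X_t\}$ is relatively compact in $\HS$.

\emph{Oscillation.} With $z=a+x-y$, the kernel of $X_t$ is $g_0(z)+d_t(x,y)$, where
\[
  d_t(x,y)=\sum_{0<|n|\le1+|a|/\delta}c_n(z)\,e\big(n(x+t)/z\big).
\]
The inner product of a fixed function in $L_2((0,\delta)^2)$ with $d_t$ is a finite sum of integrals $\int\Phi_n(z)e(nt/z)\,dz$, with $\Phi_n\in L_1$ and $n\ne0$. These tend to zero as $t\to\infty$, by the substitution $\nu=1/z$ and the Riemann--Lebesgue lemma. So $d_t\to0$ weakly, and by compactness also in norm. Parseval's identity in $t$ and dominated convergence now give
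\begin{align*}
  0&=\lim_{N\to\infty}\frac1N\int_0^N\norm{d_t}_{L_2}^2\,dt\\
  &=\sum_{n\ne0}\int_0^\delta\!\!\int_0^\delta|c_n(a+x-y)|^2\,dx\,dy .
\end{align*}
Since $a$ is arbitrary, $c_n=0$ almost everywhere for $n\ne0$. That is, $g_n=0$ almost everywhere on $|z|>\delta|n|$. Letting $\delta\to0$ gives $h(x,z)=g_0(z)$ almost everywhere. Sections~\ref{sec:weights} and~\ref{sec:level} then apply unchanged.
\end{proof}

\subsection{The Weyl Symbol}
\label{sec:weyl}
Since $L$ is self-adjoint, its Weyl symbol
\[
  \sigma^W(x,\omega)=\int k(x+\tfrac z2,x-\tfrac z2)\,e(-\omega z)\,dz
\]
is real whether or not (A2) holds. It nevertheless cannot take the place of $\sigma$.

\begin{proposition}\label{prop:weyl}
There is a channel satisfying (A1), with $h$ smooth, $1$-periodic in $x$ and supported in a bounded interval of delays $z$, for which \eqref{eq:capacity}--\eqref{eq:power} with $\sigma^W$ in place of $\sigma$ give a wrong value of $I(S)$ for some $S>0$.
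\end{proposition}
\begin{proof}
Take a nonzero $\rho\in C_c^\infty$ with $\rho\ge0$. Let $U$ be multiplication by $\exp(i\sin2\pi x)$, and put $Hu=\rho*(Uu)$. Then $L=U^*GU$, where $G$ is convolution with the autocorrelation $g$ of $\rho$. Here $0\le g\in C_c^\infty$ and $g(0)>0$, and $h$ has the stated properties. Since $U$ is unitary and commutes with $P$, the operators $PLP$ and $PGP$ have the same eigenvalues. By Theorem~\ref{thm:main}, $I(S)$ is obtained by water-filling on $\hat g$.

On the other hand, $\sigma^W(x,\cdot)$ is the Fourier transform of $g(z)\exp(-2i\cos(2\pi x)\sin(\pi z))$. It is real and has integral $g(0)>0$. With $z_4=-z_1-z_2-z_3$, the convolution theorem gives
\begin{multline*}
  \int\sigma^W(x,\omega)^4\,d\omega\\
  =\int_{\R^3}\cos\Big(2\cos(2\pi x)\sum_{j=1}^4\sin\pi z_j\Big)\prod_{j=1}^4g(z_j)\,dz .
\end{multline*}
Replacing the outer cosine by $1$ gives $\int\hat g^4$. The sum of sines is nonzero at $(s,s,-2s,0)$ for small $s\ne0$, and the product is positive there. Therefore
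\begin{equation}
  \iint_{\Omega\times\R}(\sigma^W)_+^4\le\iint_{\Omega\times\R}(\sigma^W)^4<\int\hat g^4 .
  \label{eq:fourth}
\end{equation}

It remains to see that a water-filling curve determines this fourth moment. Let $\tau$ be $\hat g$ or $\sigma^W$, and let $J_\tau(S)$ be the value that \eqref{eq:capacity}--\eqref{eq:power} assign to $\tau$, with $J_\tau(0)=0$. For fixed $t\in\R$ and $b>0$, the function $B\mapsto r(Bt)-Bp(Bt)/b$ is largest at $B=b$. Indeed, it vanishes for $Bt\le1$ and has derivative $1/B-1/b$ for $Bt>1$. Hence
\[
  \max_{S\ge0}\,\big(J_\tau(S)-S/b\big)=\iint_{\Omega\times\R}(r-p)(b\tau).
\]
Multiply by $b^{-5}$ and integrate over $b>0$. The right side becomes $c\iint\tau_+^4$, where $c=\int_1^\infty(r-p)(t)\,t^{-5}dt$ is finite and positive. Since $\hat g\ge0$, equality of the two curves would contradict \eqref{eq:fourth}.
\end{proof}

Periodic channels that violate (A2) lead to block Toeplitz operators, whose symbols are matrix- or operator-valued. See \cite{GK} for Szeg\H{o} theorems of that kind and \cite{SD} for the capacity in discrete time.

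\section{Conclusion}
A correlation operator with a real Kohn--Nirenberg symbol, whose impulse response has a majorant in $L_1\cap L_2$, is time-invariant. For periodic symbols this follows from one identity between Fourier coefficients. The capacity formula of \cite{Jung11} then needs only a single Cauchy--Schwarz estimate and monotonicity in the water level. With the Weyl symbol, the formula does not extend to all periodic channels.

\end{document}
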